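# Locating an endogenous change point: a sharp threshold for the window of the trigger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a single change in the parameter of an exponential family can be located when past observations trigger it through an unknown rule. The rule has *window* $r$ if each of its decisions ignores the order of the last $r$ observations. Thus $r=1$ allows every stopping time, and $r=n$ still allows the hitting time of any set by a cumulative sum. Let $I$ be the Kullback–Leibler divergence between the regimes and $\Lambda=\log(nI)$. We assume i.i.d. regimes with parameters in a compact set, a change in the middle of the sample, and $nI\to\infty$. At any fixed error probability $\alpha<1/2$, the minimax localization error has a sharp threshold at $r\sim\Lambda/I$, which we determine to second order. Below it, the error is asymptotic to $\Lambda/(2I)$. Just above it, the error has order $\Lambda^{2/3}/I$, and it then decreases to the classical $O(1/I)$. For changes of size $o(\log^{-2}n)$, the trimmed maximum likelihood estimator needs a window four times as long. The main tool is a distribution-free maximal inequality for the observations that precede the trigger.

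## 1 Introduction

Many regime changes are caused by the observed process itself, as when a price reaches a limit or a capacity is used up. The analyst sees the data but rarely knows the rule that caused the change. It is then natural to ask whether the date of the change can still be estimated with the usual accuracy.

For a deterministic change point, the theory is well developed. If $I$ is the Kullback–Leibler divergence between the regimes, the maximum likelihood estimator has an error of order $1/I$ (cf. e.g. [2, 3]), and the likelihood ratio yields confidence sets [11]. Recent work gives optimal non-asymptotic rates [13], distribution-free confidence sets [4], and inference after a sequential alarm [9]. In these works the change point does not depend on the data. Data-dependent change times do appear in sequential detection, where Ritov [8] and Moustakides [7] relate them to the worst-case delay of Lorden [5]. That theory concerns the time of an alarm rather than retrospective estimation.

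Motivated by coupled electricity markets, Milbradt [6] asked whether the retrospective theory extends to change points that depend on the data. For normal observations, [6] states that the classical rate holds without any restriction on this dependence. We show that a restriction is necessary for every estimator (cf. Remark 4.3), and we determine how much is needed in terms of a symmetry of the rule.

We say that a trigger has window $r$ if the decision taken at each time is unaffected by reordering the last $r$ observations. Rules based on moving averages of length at least $r$ are examples. We consider an exponential family with parameters in a compact set and a change in the middle of the sample, and we assume $\Lambda:=\log(nI)\to\infty$. Theorem 4.1 gives the smallest error that can be guaranteed with probability $1-\alpha>1/2$. Up to one observation, and for any fixed $\kappa>0$, it is as follows.

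| window $r$ | minimax error |
|---|---|
| $r\le(1-\kappa)\Lambda/I$ | $\sim\Lambda/(2I)$ |
| $r=(\Lambda+s)/I$ with $\sqrt\Lambda\ll s\le\Lambda^{2/3}$ | $\asymp\Lambda^{2/3}/I$ |
| $r=(\Lambda+s)/I$ with $\Lambda^{2/3}\le s\le\Lambda$ | $\asymp(\Lambda/s)^2/I$ |
| $r\ge(1+\kappa)\Lambda/I$ | $\asymp1/I$ |

We locate the jump between the first two rows to within $o(\sqrt\Lambda/I)$. The upper bounds do not require knowledge of the parameters. In particular, the classical rate holds uniformly over all rules that depend on the current value of a cumulative sum, whatever the shape or dimension of the trigger set.

For changes of size $o(\log^{-2}n)$, we also study the trimmed maximum likelihood estimator. Its own threshold is $4\Lambda/I$. If $r\gg\Lambda/I$, likelihood ratio confidence sets remain asymptotically valid once the critical value is increased by $O(\log\log(1/\alpha))$.

The difficulty is that the observations before a stopping time are not i.i.d. For instance, Brownian motion viewed backwards from a first passage time is a three-dimensional Bessel process [14]. We avoid identifying the backward law. Instead we show that permutation tests remain valid just before the trigger, up to a constant factor, and we chain these tests over all scales.

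**Structure of this paper:** Section 2 describes the model. Section 3 proves the maximal inequality. Section 4 determines the minimax error, and Section 5 treats maximum likelihood.

**Notation:** Intervals $J=(a,b]$ consist of integers. For a function $f$ we write
$$f[J]=f(a,b]:=\sum_{i\in J}f(X_i),\qquad \bar f[J]=\bar f(a,b]:=f[J]/|J|.$$
The standard normal distribution function is $\Phi$. Unless stated otherwise, the constants $c,C>0$ depend only on the exponential family and on $\Theta_0$ and $\gamma$ below. In Section 3 they are absolute.

## 2 Setup

Consider a finite-dimensional exponential family with densities $\exp(\theta^TT(x)-A(\theta))$ with respect to a $\sigma$-finite measure. Let $P_1,P_2$ be the laws with parameters $\theta_1,\theta_2$, which may depend on $n$.

**Assumption 1.** The parameters lie in a fixed compact convex subset $\Theta_0$ of the interior of the natural parameter space, and $A''$ is positive definite on $\Theta_0$. The size $\Delta:=\|\theta_2-\theta_1\|$ of the change satisfies $n\Delta^2\to\infty$.

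Both fixed and vanishing changes are allowed. Let $(X_{1,i})$ and $(X_{2,i})$ be independent i.i.d. sequences with laws $P_1$ and $P_2$, and let $U$ be an independent random element. As in [6], we observe
$$X_i=X_{1,i}\quad(1\le i\le k^*),\qquad X_i=X_{2,i}\quad(k^*<i\le n).$$
Fix $\gamma\in(0,1/2)$ and let $\mathcal K$ be the set of integers in $[\gamma n,(1-\gamma)n]$.

**Definition 2.1.** For $1\le r\le n$, the class $\mathcal T_n(r)$ of *triggers with window $r$* consists of all
$$k^*=\min\{k\in\mathcal K: E_k\text{ occurs}\}.$$
Here $\mathbf 1_{E_k}$ is a measurable function of $(U,X_{1,1},\dots,X_{1,k})$ that is symmetric in the last $r\wedge k$ observations, and some $E_k$ always occurs.

The classes decrease as $r$ grows. For every trigger, the observations after $k^*$ are i.i.d. with law $P_2$ and independent of $U$ and $(X_{1,i})$.

**Example.** Let each of the following rules run on $\mathcal K$ and stop at $\max\mathcal K$ at the latest.

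1. Every randomized stopping time belongs to $\mathcal T_n(1)$.
2. A rule based on moving averages of length at least $r$ belongs to $\mathcal T_n(r)$. It may also depend arbitrarily on the observations that precede the last $r$.
3. The first $k$ with $\sum_{i\le k}\varphi(X_{1,i})\in D_k(U)$ belongs to $\mathcal T_n(n)$, for any vector-valued $\varphi$ and any measurable random sets $D_k(U)$. This covers exogenous change points and the barrier rule simulated in [6].

We write
$$Y:=\log\frac{dP_2}{dP_1},\qquad I:=\mathbb E_2Y,\qquad V:=\mathrm{Var}_2Y,\qquad\Lambda:=\log(nI).$$
For $\rho\in[0,1]$, let $Q_\rho$ have parameter $\theta_1+\rho(\theta_2-\theta_1)$, and put $\psi(\rho):=\log\mathbb E_1e^{\rho Y}$. Then $\psi(0)=\psi(1)=0$ and
$$\psi''(\rho)=\mathrm{Var}_{Q_\rho}Y\asymp\Delta^2,\qquad \mathrm{KL}(Q_\rho\|P_1)=\int_0^\rho s\psi''(s)\,ds.\tag{2.1}$$
Hence $I\asymp V\asymp-\mathbb E_1Y\asymp\Delta^2$ and $\Lambda\to\infty$. Since $T$ has uniform exponential moments on $\Theta_0$,
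$$P_l[|Y-I|>u\Delta]\le Ce^{-cu}\qquad(u\ge0,\ l=1,2).\tag{2.2}$$

We need a version of the classical false alarm bound for the CUSUM statistic.

**Lemma 2.2.** *Let Assumption 1 hold. Suppose that $\mathbb E_1e^\phi\le1$ and $|\mathbb E_1\phi|+\mathbb E_1\phi^2\le C_0\Delta^2$. Then, for every trigger and $x\ge0$,*
$$\mathbb P\big[\phi[J]>\Lambda+x\text{ for some interval }J\subset(0,k^*]\big]\le Ce^{-x}$$
*for large $n$, where $C$ also depends on $C_0$.*

*Proof.* Let $W_0=0$ and $W_k=(W_{k-1}+\phi(X_{1,k}))^+$. Put $M_k=-\min_{0\le j\le k}\sum_{i\le j}\phi(X_{1,i})$. Since $e^{u^+}\le e^u+u^-$, the process $e^{W_k}-M_k$ is a supermartingale. Optional stopping and Doob's inequality give
$$e^{\Lambda+x}\,\mathbb P\Big[\max_{k\le n}W_k>\Lambda+x\Big]\le1+\mathbb EM_n\le1+C_0n\Delta^2+2\sqrt{C_0n\Delta^2}\le Ce^\Lambda.\qquad\square$$

## 3 Fluctuations before the change point

In this section $P_1$ is an arbitrary law on an arbitrary measurable space. For a real function $g$, consider the bridge that runs backwards from $k$,
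$$b_k^g(m):=g(k-m,k]-m\,\bar g(k-r,k],\qquad0\le m\le r.$$
We measure its size at resolution $h\ge1$ by
$$\Gamma_h^g(k):=\max_{0\le m\le r}\frac{|b_k^g(m)|}{h\vee(m\wedge(r-m))}.$$
Thus, for $h\le m\le r$, the averages of $g$ over the last $m$ and the last $r$ observations differ by at most $\Gamma_h^g(k)$. We also write $v_k:=\overline{g^2}(k-r,k]$.

**Theorem 3.1 (A backward maximal inequality).** *Let $r\le\lceil\gamma n\rceil$, $k^*\in\mathcal T_n(r)$ and $|g|\le B$. For all $h,x\ge1$, with probability at least $1-Ce^{-x}$,*
$$\Gamma_h^g(k^*)\le C\min\Big\{B\sqrt{x/h},\ \sqrt{xv_{k^*}/h}+B(x/h)^{3/4}\Big\}.$$

The constant does not depend on $n$, $r$, the law or the trigger. For $r=n$ we obtain an inequality of Hájek–Rényi type at a random time.

**Corollary 3.2.** *Let $k^*\in\mathcal T_n(n)$, $|g|\le B$ and $h,x\ge1$. With probability at least $1-Ce^{-x}$,*
$$|\bar g(k^*-m,k^*]-\mathbb E_1g|\le CB\sqrt{x/(\gamma h)}\qquad\text{for all }h\le m\le k^*.$$

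*Proof.* Take $r=\lceil\gamma n\rceil$. For $m\ge r$, Hoeffding's maximal inequality on $(0,n]$ bounds the deviation by $CB\sqrt{xn}/m\le CB\sqrt{x/(\gamma m)}$. For $h\le m<r$, compare with $m=r$ by Theorem 3.1. $\square$

We say that a set of $N$-tuples has *permutation level* $p$ if, for every tuple, a uniformly random reordering lies in the set with probability at most $p$.

**Lemma 3.3.** *Let $r\le\lceil\gamma n\rceil$ and $k^*\in\mathcal T_n(r)$. Let $\ell,N\ge1$ and $u\ge0$ be integers with $u+N+\ell-1\le r$, and put $t=\ell\lfloor k^*/\ell\rfloor$. The observations in $(t-u-N,t-u]$ lie in a given set of permutation level $p$ with probability at most $(\lceil N/\ell\rceil+1)p$.*

*Proof.* Fix a possible value $s$ of $t$. Put $G_s=[s,s+\ell)$ and $J_s=(a,b]=(s-u-N,s-u]$. Then $a\ge0$ and $G_s\subset[b,a+r]$. Let $F_s$ be the event that $(X_{1,i})_{i\in J_s}$ lies in the given set.

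Let $k^\circ$ be the first time at which $E_k$ occurs when the times $a<k<b$ are ignored. The events $E_k$ with $k\le a$ or $b\le k\le a+r$ are invariant under permutations of $J_s$. Hence so is $\{k^\circ\in G_s\}$. Moreover,
$$\{k^*\in G_s\}\subset\{k^\circ\in G_s\}\subset\{k^*\in J_s\cup G_s\}.$$
Averaging over the permutations of $J_s$ gives
$$\mathbb P[F_s,\,k^*\in G_s]\le\mathbb P[F_s,\,k^\circ\in G_s]\le p\,\mathbb P[k^\circ\in G_s]\le p\,\mathbb P[k^*\in J_s\cup G_s].$$
Now sum over $s$. Each integer lies in at most one $G_s$ and in at most $\lceil N/\ell\rceil$ of the $J_s$. $\square$

*Proof of Theorem 3.1.* If $r<5$, the claim follows from $|b^g_k(m)|\le r\sqrt{v_k}$. So let $r\ge5$.

*A permutation bound:* Let $D(J)$ be the maximum of $\big|g[J']-|J'|\,\bar g[J]\big|$ over subintervals $J'\subset J$. If $N=|J|$ is even, then
$$\big\{D(J)>4\sqrt{x\,g^2[J]}\big\}\quad\text{has permutation level }4e^{-x}.\tag{3.1}$$
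To see this, let $\Sigma_i$ be the centred partial sums in a random order. Then $N\Sigma_i/(N-i)$, $i\le N/2$, is a martingale (cf. Serfling [10]). Its final value is the sum over the first half minus the sum over the second half. By independently swapping the positions $i$ and $i+N/2$, we see that this value has moment generating function at most $\exp(\lambda^2g^2[J])$. Doob's inequality, for both signs and both directions of time, bounds $\max_i|\Sigma_i|$ by $2\sqrt{x\,g^2[J]}$ outside probability $4e^{-x}$. This proves (3.1).

*A covering of the window:* Choose $j_0$ with $5\cdot2^{j_0}\le r<10\cdot2^{j_0}$. For $0\le j\le j_0$, put $t_j=2^j\lfloor k^*/2^j\rfloor$, $s_j=t_j+2^j-1-r$, and
$$J_j^+=(t_j-2^{j+2},t_j],\qquad J_j^-=(s_j,s_j+2^{j+2}].$$
Let $J_{j_0+1}^+=J_{j_0+1}^-=(t_{j_0}-N,t_{j_0}]$, where $N$ is the even one of $r-2^{j_0}$ and $r-2^{j_0}+1$. Lemma 3.3 applies to each of these intervals, with a factor of at most $11$.

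Number the points of $(k^*-r,k^*]$ from the right for the sign $+$, and from the left for the sign $-$. Then $J_0^\pm$ consists of the numbers $(0,4]$. For $j\le j_0$, the interval $J_j^\pm$ contains the numbers $(2^j,2^{j+2}]$, and the last interval contains $(2^{j_0},r-2^{j_0}]$. In particular, $J_j^\pm$ and $J_{j+1}^\pm$ share $2^{j+1}$ consecutive points. With $D_j=\max_\pm D(J_j^\pm)$ and $\mu=\bar g[J_{j_0+1}^+]$, comparison on the overlaps gives
$$|\bar g[J_j^\pm]-\mu|\le2\sum_{i\ge j}2^{-i}D_i.$$

Take the $m\le\lceil r/2\rceil$ points at either end of the window, and cut them at the numbers $4,8,\dots,2^{j_0+2}$. Piece $j=0,\dots,j_0+1$ lies in $J_j^\pm$, has at most $2^{j+2}$ points, and is empty if $2^j>m$. The sum of $g-\mu$ over the $m$ points is therefore bounded in absolute value by
$$\sum_{j:\,2^j\le m}\Big(D_j+2^{j+3}\sum_{i\ge j}2^{-i}D_i\Big)\le CR(m),\qquad R(m):=\sum_iD_i\min\{1,m2^{-i}\}.$$
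The sum over the whole window is thus at most $CR(r)$ in absolute value. Since $R(m)$ increases and $R(m)/m$ decreases,
$$|b^g_{k^*}(m)|\le CR(m\wedge(r-m)),\qquad\Gamma_h^g(k^*)\le CR(h)/h.\tag{3.2}$$

*Summation over the scales:* Put $x_j=x+|j-\log_2h|$. By (3.1) and Lemma 3.3, outside probability $Ce^{-x}$ we have $D(J_j^\pm)\le4(x_j\,g^2[J_j^\pm])^{1/2}$ for all $j$, and the same with $g^2$ in place of $g$. Thus $D_j\le CB\sqrt{x_j2^j}$ and $R(h)\le CB\sqrt{xh}$. This is the first bound.

For the second bound, note that $J_j^\pm$ lies within the $r\wedge(5\cdot2^j)$ points at one end of the window. We apply (3.2) to $g^2$ and use $x_i\le x_j+|i-j|$ to obtain
$$g^2[J_j^\pm]\le5\cdot2^jv_{k^*}+CB^2\sqrt{x_j2^j}.$$
Hence $D_j\le C(\sqrt{x_j2^jv_{k^*}}+Bx_j^{3/4}2^{j/4})$. Summing gives $R(h)\le C(\sqrt{xhv_{k^*}}+Bx^{3/4}h^{1/4})$, and (3.2) completes the proof. $\square$

## 4 Asymptotics of the minimax error

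Fix $\alpha\in(0,1/2)$. Let $w_n(r)$ be the infimum of all $w\ge0$ for which some estimator $\hat k$ satisfies
$$\sup_{k^*\in\mathcal T_n(r)}\mathbb P[|\hat k-k^*|>w]\le\alpha.$$
Estimators are real-valued and may be randomized. In this definition they may also use $\theta_1$ and $\theta_2$. We introduce
$$r_c(z):=\frac\Lambda I+z\sqrt{\frac{V\Lambda}{I^3}},\qquad z_\alpha:=-\Phi^{-1}\Big(\frac{\alpha}{1-\alpha}\Big),\qquad\varepsilon:=\max\Big\{1-\frac\Lambda{rI},\ \Lambda^{-1/3}\Big\}.$$

**Theorem 4.1 (The minimax error).** *Let Assumption 1 hold, and write the window as $r=r_c(z_n)$.*

*i) If $\limsup z_n<z_\alpha$, then $w_n(r)=\frac12r_c(z_\alpha)+o(\sqrt\Lambda/I)$.*

*ii) If $\liminf z_n>z_\alpha$, then $1+w_n(r)\asymp1/(\varepsilon^2I)$. The constants may also depend on $\alpha$ and on a positive lower bound for $\liminf z_n-z_\alpha$.*

*iii) The upper bounds are attained without knowledge of $\theta_1$ and $\theta_2$. In i) this means the bound $\frac12r_c(z)$ for any fixed $z>z_\alpha$. The estimators use $r$, $\gamma$, $\Theta_0$ and fixed tuning constants.*

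We prove the theorem at the end of this section. The lower bounds use triggers that wait for a block of observations resembling a prescribed law. This is rejection sampling. Its cost is governed by the log-likelihood ratio, as in importance sampling [1], and the Gaussian second-order term is of the kind found by Strassen [12].

**Lemma 4.2.** *Let Assumption 1 hold, and let $L\ge r$ be an integer with $L=O(\Lambda/I)$. There is a random integer $\sigma\in\mathcal K$ with the following property. Let $m=0$ or $r\le m\le L$. Let $Q$ have a symmetric density $q\le e^\Lambda\Lambda^{-3}$ with respect to $P_1^{\otimes m}$. Then, for some $k^*\in\mathcal T_n(r)$, the law of $(k^*-m,X)$ is within $o(1)$ in total variation of the law of $(\sigma,X)$ defined by*
$$X\mid\sigma\ \sim\ P_1^{\otimes\sigma}\otimes Q\otimes P_2^{\otimes(n-\sigma-m)}.\tag{4.1}$$
*The same holds for $Q=Q_\rho^{\otimes m}$ if $m\,\mathrm{KL}(Q_\rho\|P_1)\le\Lambda-\Lambda^{2/3}$.*

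*Proof.* Put $p=\Lambda^2e^{-\Lambda}$ and $N=\lfloor(1-2\gamma)n/L\rfloor-1$, so that $Np/\Lambda$ is bounded away from zero. Let $s_j=\lceil\gamma n\rceil+(j-1)L$, and let $\sigma=s_{G\wedge N}$ with $G$ geometric with parameter $p$.

Let $q_j$ be $q$ evaluated at $(X_{1,i})_{s_j<i\le s_j+m}$, and let the $U_j$ be independent and uniform on $[0,1]$. Define $E_{s_j+m}=\{U_j\le pq_j\}$ for $j<N$. Let $E_{s_N+m}$ be certain and all other $E_k$ empty. This trigger has window $r$, and $pq_j\le1/\Lambda$.

On $\{\sigma=s_j\}$ with $j<N$, the density of the resulting law with respect to (4.1) is
$$\prod_{i<j}\frac{1-pq_i}{1-p}.$$
Under (4.1), the factors are independent with mean one and variance at most $2p/\Lambda$. The variance of the product therefore tends to zero, uniformly in $j\le\sqrt\Lambda/p<N$. Since $\mathbb P[G>\sqrt\Lambda/p]\to0$, the first claim follows.

For the second claim, the log-density of $Q_\rho^{\otimes m}$ has variance $O(\Lambda)$ under this law. It is thus at most $\Lambda-4\log\Lambda$ with probability tending to one. Apply the first claim to $Q_\rho^{\otimes m}$ conditioned on this symmetric event. $\square$

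**Remark 4.3.** The triggers of Lemma 4.2 satisfy $k^*/n\to\gamma$ in probability, so they are admissible in [6]. The proof of Theorem 4.1 i) shows that no estimator has error $O_{\mathbb P}(\Delta^{-2})$ for all of them. Hence Theorems 4.10 and 4.12 of [6] do not hold for arbitrary dependence on the data. The proof of the rate given there treats the drift of the criterion at distance $\kappa/\Delta^2$ from $k^*$ as being of order $n\Delta^2$, whereas it is of order $\kappa$.

**Remark 4.4.** The exponent $2/3$ comes from a balance. A trigger that imitates $Q_{1-\varepsilon}$ instead of $P_2$ can afford a block that is longer by about $\varepsilon\Lambda/I$ observations. The statistician needs about $1/(\varepsilon^2I)$ observations to notice the difference. The two lengths agree at $\varepsilon=\Lambda^{-1/3}$.

*Proof of Theorem 4.1.* Throughout, $n$ is large.

*Lower bound in i):* Fix $z$ with $\limsup z_n<z<z_\alpha$, and put $L=\lceil r_c(z)\rceil\ge r$. Let $F$ be the set of $L$-tuples whose sum of $Y$ is at most $\Lambda-4\log\Lambda$. By (2.2) and Lyapunov's theorem,
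$$\pi_n:=P_2^{\otimes L}[F]\to\Phi(-z)>\frac\alpha{1-\alpha}.$$
Apply Lemma 4.2 once with $m=0$, and once with $m=L$ and $Q=P_2^{\otimes L}[\,\cdot\mid F]$. Denote the two laws (4.1) by $\mathbb P'$ and $\mathbb P''$. Then $\mathbb P'\ge\pi_n\mathbb P''$ as measures, while the change points are $\sigma$ and $\sigma+L$.

Suppose that an estimator achieves some $w<L/2$. Then
$$\alpha+o(1)\ge\mathbb P'[\hat k>\sigma+L/2]\ge\pi_n\mathbb P''[\hat k>\sigma+L/2]\ge\pi_n(1-\alpha)-o(1),$$
which is impossible. Hence $w_n(r)\ge r_c(z)/2$, and $z$ may be arbitrarily close to $z_\alpha$.

*Lower bound in ii):* By (2.1), there is $c_0\in(0,1]$ with $\mathrm{KL}(Q_{1-u}\|P_1)\le(1-c_0u)I$ for all $u\in[0,1]$. Let $d=\lfloor c_1/(\varepsilon^2I)\rfloor$ with a small $c_1\in(0,1]$. It suffices to show $w_n(r)\ge d/2$ when $d\ge1$.

If $\varepsilon>c_0/4$, take two deterministic change points at distance $d$. The divergence between the two laws of the data is $dI\le Cc_1$.

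If $\varepsilon\le c_0/4$, put $\rho=1-4\varepsilon/c_0$ and $L=r+d$. The definition of $\varepsilon$ gives $rI\le(1+2\varepsilon)\Lambda$ and $dI\le\varepsilon^{-2}\le\varepsilon\Lambda$. Therefore
$$L\,\mathrm{KL}(Q_\rho\|P_1)\le(1+3\varepsilon)(1-4\varepsilon)\Lambda\le\Lambda-\Lambda^{2/3}.$$
Apply Lemma 4.2 with $Q=Q_\rho^{\otimes m}$ for $m=r$ and for $m=L$. The two laws (4.1) differ only in $d$ observations, which follow $P_2$ in one and $Q_\rho$ in the other. Their divergence is at most $Cd\varepsilon^2\Delta^2\le Cc_1$.

In both cases, an estimator achieving $w<d/2$ would test between the two laws with error sum at most $2\alpha+o(1)$. For small $c_1$, this contradicts Pinsker's inequality.

*Reduction of the upper bounds:* Fix $z>z_\alpha$, with $z<\liminf z_n$ in part ii), and put $L=\lceil r_c(z)\rceil$. Since the classes are nested, we may decrease $r$. Doing so changes $\varepsilon$ by a factor of at most two and leaves three cases:

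- (A) $\varepsilon=1-\Lambda/(rI)\ge\Lambda^{-1/3}$ and $r\le\lceil2\Lambda/I\rceil$;
- (B) $\varepsilon=\Lambda^{-1/3}$ and $r=L$;
- (C) $\varepsilon=\Lambda^{-1/3}$ and $r=1$.

Cases (A) and (B) give part ii), and case (C) gives part i). Note that $r$ and $L$ are $o(n)$.

*A confidence set:* For a large constant $K$, put
$$h=\Big\lceil\frac K{\varepsilon^2I}\Big\rceil,\qquad\eta=\frac{\varepsilon I}{100},\qquad B=\Delta h^{1/4}.$$
Then $h=o(L)$. Define the clipped scores
$$g=\max\{-B,\min\{Y-I,B\}\}-h^{-2},\qquad y=I+g.$$
By (2.2), clipping changes the means of $Y$ by at most $Ce^{-ch^{1/4}}$, and it increases $\mathbb E_1e^Y$ by at most the same amount. For large $K$ we therefore have, with $C$ independent of $K$,
$$|g|\le2B,\qquad|\mathbb E_2g|\le2h^{-2}\le\eta/2,\qquad\mathbb E_1e^y\le1,\qquad|\mathbb E_1y|+\mathbb E_1y^2+\mathbb E_2g^2\le C\Delta^2.$$

Let $n_0=\lfloor\gamma n/2\rfloor$. For constants $x,K_1\ge1$, let $\mathcal C$ be the set of all $k\in\mathcal K$ such that

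- (a) $\bar g(k,k+m]\ge-\eta$ and $\overline{g^2}(k,k+m]\le K_1\Delta^2$ for $h\le m\le n-n_0-k$;
- (b) $y[J]\le\Lambda+x$ for all intervals $J\subset(n_0,k]$;
- (c) $\Gamma_h^{g^2}(k)\le K_1\Delta^2$, and also $\Gamma_h^g(k)\le\eta$ whenever $v_k\le6K_1\Delta^2$.

We check these conditions at $k^*$. The averages in (a) are reverse martingales, so by Doob's inequalities (a) fails with probability at most $C/K+C/K_1$. By Lemma 2.2, (b) fails with probability at most $Ce^{-x}$. By Theorem 3.1, outside probability $Ce^{-x}$ we have $\Gamma_h^{g^2}(k^*)\le C\sqrt x\,\Delta^2$ and, if $v_{k^*}\le6K_1\Delta^2$,
$$\Gamma_h^g(k^*)\le C(x,K_1)\,\Delta/\sqrt h\le C'(x,K_1)\,\eta/\sqrt K.$$
Given $\beta>0$, we can thus choose $x$, then $K_1$, then $K$ such that
$$\sup_{k^*\in\mathcal T_n(r)}\mathbb P[k^*\notin\mathcal C]\le\beta.\tag{4.2}$$

*Distances within $\mathcal C$:* Let $k<k'$ lie in $\mathcal C$, with $d=k'-k\ge h$. We claim that
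$$\bar f(k'-r,k']\ge-2\zeta\quad\text{if }d\le r,\qquad\bar f(k-r,k]\ge-6\zeta\quad\text{if }d\le r-h,\tag{4.3}$$
both for $(f,\zeta)=(-g^2,K_1\Delta^2)$ and for $(f,\zeta)=(g,\eta)$.

The first inequality follows from $\bar f(k,k']\ge-\zeta$ and $\Gamma_h^f(k')\le\zeta$. For the second, let $m=d\wedge(r-d)\ge h$. Then
$$\big|f(k-m,k]-m\bar f(k'-r,k']\big|=|b_{k'}^f(d+m)-b_{k'}^f(d)|\le3\zeta m.$$
So $\bar f(k-m,k]\ge-5\zeta$, and $\Gamma_h^f(k)\le\zeta$ gives the claim. For $f=-g^2$, the bounds on $\Gamma$ used here are part of (c). The conclusion for $-g^2$ bounds $v_{k'}$ and $v_k$, respectively, so (c) then supplies the bounds needed for $f=g$.

In case (A), either (4.3) or (a) yields an interval $J$ ending at $k'$ with $|J|\ge r$ and $\bar g[J]\ge-2\eta$. Then
$$y[J]\ge r(I-2\eta)=\Lambda+\tfrac{49}{50}\varepsilon rI>\Lambda+x,$$
which contradicts (b) at $k'$. Hence $\mathcal C$ has diameter less than $h$. By (4.2) with $\beta=\alpha$, any point of $\mathcal C$ is an estimator with the required accuracy.

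In case (B), suppose that $h\le d\le r-h$. Then (4.3) and (a) give
$$y(k-r,k']\ge(r+h)(I-6\eta)\ge\Lambda+(K-0.06-o(1))\Lambda^{2/3},$$
which again contradicts (b). So every distance within $\mathcal C$ is either less than $h$ or greater than $L-h$.

*The estimator in cases (B) and (C):* Put $W=h$ in case (B) and $W=L$ in case (C). In both cases, a distance within $\mathcal C$ that exceeds $W$ also exceeds $L-h$. Let $\pi=\Phi(-z)$ and $p=\pi/(1+\pi)$, and note that $p<\alpha$. With $k_-=\min\mathcal C$ and $k_+=\max\mathcal C$, we use an independent coin to define
$$\hat k=\begin{cases}k_-+W/2&\text{with probability }p,\\ k_+-W/2&\text{with probability }1-p.\end{cases}$$
If $\mathcal C$ is empty, $\hat k$ is arbitrary. Consider the independent events
$$F_1=\Big\{\max_{n_0\le k<k^*}y(k,k^*]\ge\tfrac34\Lambda\Big\},\qquad F_2=\Big\{\min_{L-h\le m\le L}g(k^*,k^*+m]\le\Lambda-LI+x+3\eta h\Big\}.$$

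Suppose that $k^*\in\mathcal C$. The first choice errs by more than $W/2$ only if $k^*-k_->W$. Then (a) at $k_-$ gives $y(k_-,k^*]\ge(L-h)(I-\eta)\ge3\Lambda/4$, so $F_1$ occurs.

The second choice errs by more than $W/2$ only if $d=k_+-k^*>W$. Then $y(k^*,k_+]\ge3\Lambda/4$ in the same way, so (b) at $k_+$ excludes $F_1$. We claim that $F_2$ occurs. If $d\ge L$, this follows from (b) with $J=(k^*,k^*+L]$. Otherwise we are in case (B) with $r-h<d<r=L$. Here (4.3) and (c) give
$$g(k_+-r,k^*]=(r-d)\,\bar g(k_+-r,k_+]-b^g_{k_+}(d)\ge-3\eta h,$$
and the claim follows from (b) with $J=(k_+-r,k_+]$.

It remains to compute $\mathbb P[F_2]$. We have $L|\mathbb E_2g|\to0$, $\mathrm{Var}_2\,g\sim V$ and $\eta h=O(\Lambda^{1/3})$. By Kolmogorov's inequality, the minimum in $F_2$ differs from the value at $m=L$ by $O_{\mathbb P}(\Lambda^{1/3})$. Since $LV\asymp\Lambda$ and $(\Lambda-LI)/\sqrt{LV}\to-z$, Lyapunov's theorem gives $\mathbb P[F_2]\to\pi$. Using $(1-p)\pi=p$, we conclude that
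$$\mathbb P[|\hat k-k^*|>W/2]\le\beta+p\,\mathbb P[F_1]+(1-p)\pi\,(1-\mathbb P[F_1])+o(1)=\beta+p+o(1),\tag{4.4}$$
uniformly over the triggers. Any $\beta<\alpha-p$ completes the proof of i) and ii).

*Unknown parameters:* Let $\tilde\theta_1$ and $\tilde\theta_2$ be the maximum likelihood estimators from the first and the last $n_0$ observations, projected onto $\Theta_0$. We run the procedure above with these values, including the choice of the case. Given $\beta_0>0$, choose $M$ such that both estimators exist and have error at most $M/\sqrt n$ with probability at least $1-\beta_0$. Condition on such values of the $2n_0$ observations.

By (2.1), the estimates of $I$ and $V$ have relative error $O(e^{-\Lambda/2})$. So $r_c(z)$ changes by $o(1/I)$, and $\varepsilon$ changes by a factor $1+o(1)$. With its first $n_0$ arguments frozen, the trigger still has the reduced window $r=o(n)$. Hence (4.2) holds in the model in which the remaining observations have the estimated parameters.

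For the remaining variables of both sequences, the likelihood ratio of the true model to the estimated one has second moment at most $e^{CM^2}$. By the Cauchy–Schwarz inequality, the true probability of $k^*\notin\mathcal C$ is at most $(e^{CM^2}\beta)^{1/2}$. We choose $\beta$ so that this is at most $\beta_0$.

In the true model, $F_1$ and $F_2$ are still independent. Also $\mathbb P[F_2]\to\pi$, because the two laws of the $L$ observations after $k^*$ are at total variation distance $O(\sqrt{L/n})$. The error probability is thus at most $2\beta_0+p+o(1)$. A small $\beta_0$ and a slightly smaller $z$ give iii). $\square$

## 5 Asymptotics of the maximum likelihood estimator

Let $H$ be the Legendre transform of $A$. The log-likelihood ratio studied in [2, 6] is
$$S_n(k)=kH(\bar T(0,k])+(n-k)H(\bar T(k,n])-nH(\bar T(0,n]).$$
Let $\hat k_n$ maximize $S_n$ over the trimmed range $\mathcal K$. This estimator does not clip extreme observations, which a trigger can select. We therefore restrict the size of the change.

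**Assumption 2.** We have $\Delta\log^2n\to0$.

**Theorem 5.1 (Rate and confidence sets).** *Let Assumptions 1 and 2 hold, and fix $\kappa\in(0,1)$.*

*i) If $rI\ge(4+\kappa)\Lambda$, then $\Delta^2|\hat k_n-k^*|=O_{\mathbb P}(1)$ uniformly over $\mathcal T_n(r)$.*

*ii) If $rI\le(4-\kappa)\Lambda$, then $\mathbb P[|\hat k_n-k^*|>\Lambda/I]\to1$ for some sequence of triggers in $\mathcal T_n(r)$.*

*iii) If $rI/\Lambda\to\infty$, in particular if $r=n$, then for every fixed $x\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{k^*\in\mathcal T_n(r)}\mathbb P[S_n(\hat k_n)-S_n(k^*)>x]\le Cx^4e^{-x}.$$

For a deterministic change point, the probability in iii) tends to $2e^{-x}-e^{-2x}$ (cf. [11]). Under the conditions of iii), and for small $\alpha$, the set $\{k\in\mathcal K:S_n(\hat k_n)-S_n(k)\le x\}$ has asymptotic coverage at least $1-\alpha$ when
$$x=\log(1/\alpha)+4\log\log(1/\alpha)+C.$$
The leading term is the classical one.

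*Proof.* Since $\Delta\to0$, we have $\psi''\sim2I$ uniformly on $[0,1]$. Hence, for fixed $\rho$,
$$\psi(1/2)\sim-I/4,\qquad\mathbb E_{Q_\rho}Y=(2\rho-1+o(1))I,\qquad\mathrm{KL}(Q_\rho\|P_1)=(\rho^2+o(1))I.$$
Write $\mu_l=A'(\theta_l)$, so that $Y=\mathbb E_1Y+(\theta_2-\theta_1)^T(T-\mu_1)$. All estimates below are uniform over the triggers.

*The fitted parameters:* Subtracting an affine function from $H$ does not change $S_n$, so we may take $H'(\mu_1)=0$. Replace each $T(X_i)$ by the mean of its regime. By Kolmogorov's inequality for both sequences, this moves the averages in $S_n$ by $O_{\mathbb P}(n^{-1/2})$, uniformly in $k,k^*\in\mathcal K$. It therefore moves $S_n$ by $O_{\mathbb P}(\sqrt n\Delta)$. After the replacement, local strong convexity of $H$ gives $S_n(k^*)-S_n(k)\ge c\Delta^2|k-k^*|$.

It follows that $|\hat k_n-k^*|=O_{\mathbb P}(\sqrt n/\Delta)$, and so the parameters fitted at $\hat k_n$ have error $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\Delta)$. Let $\hat Y$ be their log-likelihood ratio. Since $S_n$ is a profile likelihood,
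$$0\le S_n(\hat k_n)-S_n(k)\le\hat Y(0,k]-\hat Y(0,\hat k_n]\qquad(k\in\mathcal K).\tag{5.1}$$
Taylor's formula for $A$ gives, uniformly over intervals,
$$|\hat Y[J]-Y[J]|\le o_{\mathbb P}(\Delta)\big(\|(T-\mu_1)[J]\|+\Delta|J|\big).\tag{5.2}$$

*Backward sums:* In i) and iii) we may assume $\Lambda/I\le r\le\lceil\gamma n\rceil$. Let $f$ be a coordinate of $T-\mu_1$, or the function $(e^Y-1)/\Delta$. Under $P_1$, it is centred and has a bounded fourth moment. Let $g$ be $f$ clipped at $\pm B$, where $B=C\log n$ satisfies $P_1[|f|>B]\le n^{-2}$. Then $|\mathbb E_1g|\le C/n$, and with probability tending to one no pre-change value is clipped.

Since $\Delta B\to0$, Lemma 2.2 applies to $\Delta^2(g^2-C)$ and to $\pm\delta\Delta g-C\delta^2\Delta^2$ for any fixed $\delta\in(0,1]$. Taking $x=\Lambda$ there, we find that with probability tending to one,
$$v_{k^*}\le C,\qquad\max_{r\le m\le k^*}|\bar f(k^*-m,k^*]|\le C\Delta\Big(\delta+\frac\Lambda{\delta rI}\Big).\tag{5.3}$$
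Let $x\ge1$ and $a>0$ be fixed, and let $h\sim a/\Delta^2$. Assumption 2 gives $Bh^{-1/4}\to0$. By Theorem 3.1, with probability at least $1-Ce^{-x}-o(1)$,
$$|b^f_{k^*}(m)|\le C\sqrt{x/h}\,(h\vee m)\qquad(m\le r).\tag{5.4}$$

*Proof of i):* Apply Lemma 2.2 to $Y/2-\psi(1/2)$, with $\kappa\Lambda/16$ in place of $x$. With probability tending to one, $\bar Y(k^*-m,k^*]\le-c_\kappa I$ for all $m\ge r$, where $c_\kappa>0$. Now choose $x$ and then $a$ large. By (5.3) and (5.4), with probability close to one, every interval $J$ of length at least $h$ that ends at $k^*$ satisfies
$$\bar Y[J]\le-c_\kappa I/2,\qquad\|\bar T[J]-\mu_1\|\le C\Delta.$$
By the Hájek–Rényi inequality, outside probability $C/a$, every $J=(k^*,k^*+m]$ with $m\ge h$ satisfies $\bar Y[J]\ge I/2$ and the same bound on $\bar T[J]$. By (5.2), $\hat Y[J]$ has the sign of $Y[J]$ on all these intervals, with probability tending to one. So (5.1) with $k=k^*$ gives $|\hat k_n-k^*|<h$.

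*Proof of ii):* Choose $\rho>1/2$ with $\rho^2(4-\kappa)<1$. Apply Lemma 4.2 with $m=L=\lceil(4-\kappa)\Lambda/I\rceil$ and $Q=Q_\rho^{\otimes L}$. Under (4.1), Kolmogorov's inequality shows that, with probability tending to one, all intervals $J=(\sigma,k]$ with $|k-\sigma-L|\le\Lambda/I$ satisfy $\bar Y[J]\ge(\rho-\frac12)I$ and $\|\bar T[J]-\mu_1\|\le C\Delta$. The same then holds for the trigger, with $\sigma=k^*-L\in\mathcal K$. By (5.2), $\hat Y[J]>0$ for all these intervals. So (5.1), applied at $\sigma$, shows that none of their right endpoints is $\hat k_n$.

*Proof of iii):* Since $\delta$ is arbitrary, the maximum in (5.3) is now $o_{\mathbb P}(\Delta)$. Hence (5.4) becomes
$$|f(k^*-m,k^*]|\le C\sqrt{x/h}\,(h\vee m)\qquad(m\le k^*).\tag{5.5}$$
Combining i), (5.1), (5.2) and (5.5) with Kolmogorov's inequality after $k^*$, we obtain
$$S_n(\hat k_n)-S_n(k^*)\le\max\Big\{\max_mY(k^*-m,k^*],\ \max_m\big(-Y(k^*,k^*+m]\big)\Big\}+o_{\mathbb P}(1).$$
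Since $\mathbb E_2e^{-Y}=1$, Ville's inequality shows that the second maximum exceeds $x-1$ with probability at most $e^{1-x}$.

For the first maximum, let $a\ge1$ be a large constant independent of $x$. Put
$$\ell=\lceil1/(x\Delta^2)\rceil,\qquad m_0=\lceil ax/\Delta^2\rceil,\qquad N=2\lceil ax^3/\Delta^2\rceil,\qquad t=\ell\lfloor k^*/\ell\rfloor,$$
and let $e_i$ be the average of $e^Y$ over $(t-N,t-i]$. We apply (5.5) with $h=\ell$, $h=m_0$ and $h=N$. Outside probability $Ce^{-x}+o(1)$, these give, respectively,

- $Y(k^*-m,k^*]\le C$ for $m\le\ell$;
- $Y(k^*-m,k^*]<0$ for $m\ge m_0$;
- $e_i\le1+C\Delta^2/x$ for $0\le i<m_0$, so that $\prod_{i<m}e_i\le C$ for $m\le m_0$.

On this event, the first maximum can exceed $x-1$ only if
$$\max_{m\le m_0}\ \prod_{0\le i<m}\frac{e^{Y(X_{t-i})}}{e_i}\ \ge\ e^{x-C}.$$
When $(t-N,t]$ is randomly reordered, this product is the usual mean-one martingale for sampling without replacement. By Ville's inequality, the last event has permutation level $e^{C-x}$. Lemma 3.3 bounds its probability by $(\lceil N/\ell\rceil+1)e^{C-x}\le Cx^4e^{-x}$. $\square$

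**Conclusion:** In the model of Section 2, an endogenous change point can be located at the classical rate once its trigger ignores the order of the last $(1+\kappa)\log(nI)/I$ observations. With $1-\kappa$ in place of $1+\kappa$, every estimator loses a logarithmic factor in the worst case. We have not determined the constants in Theorem 4.1 ii), and we do not claim that the power $x^4$ in Theorem 5.1 iii) is optimal.
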